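# Sharpness of the Restricted Isometry Condition in Super Greedy Algorithms: A Transition at K³ = s

Claude

*Autonomous unpublished manuscript*

## Abstract

The Orthogonal Super Greedy Algorithm OSGA(s) selects $s$ columns per iteration. It is known to recover every $K$-sparse signal in $K$ iterations if $\delta_{sK+1}<\delta_0:=(1+K/s)^{-1/2}$, and at $\delta_0$ an iteration can miss the support. Since a missed iteration may be made up later, we ask for which $s$ and $K$ the value $\delta_0$ is really the limit of recovery. Let $\delta^*(s,K)$ be the optimal bound on $\delta_{sK}$ for recovery in $K$ iterations. We prove that $\delta^*>\delta_0$ whenever $s,K\ge2$ are not both 2. Our main result is an explicit asymptotic formula for $1-\delta^*$ as $s,K\to\infty$ at arbitrary relative rates. In this limit, $1-\delta^*\sim1-\delta_0$ exactly when $K^3\le(1+o(1))s$. For large $s$ we also show that, just beyond the limiting threshold, the worst-case number of extra iterations follows a logarithmic law.

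**Keywords:** Compressed Sensing; Orthogonal Super Greedy Algorithm; Generalized Orthogonal Matching Pursuit; Restricted Isometry Constant; Phase Transition

## 1. Introduction

Compressed sensing seeks to reconstruct a signal $x\in\mathbb R^N$ from $y=\Phi x$, where $\Phi$ is an $M\times N$ matrix with unit columns $\phi_1,\dots,\phi_N$. The signal is $K$-sparse if its support $T$ has at most $K$ elements. The restricted isometry constant $\delta_k$ of Candès and Tao [1] is the least $\delta$ such that

$$(1-\delta)\|z\|^2\le\|\Phi z\|^2\le(1+\delta)\|z\|^2\quad\text{for all }k\text{-sparse }z. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm, and $N\ge k$ is understood whenever $\delta_k$ appears.

We study the following method of Liu and Temlyakov [3], also called generalized orthogonal matching pursuit [8].

> **Algorithm: OSGA(s)**
>
> **Input:** $\Phi$, $y$, $s$.
>
> **Start:** $\Lambda^0=\emptyset$, $x^0=0$, $r^0=y$.
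>
> **Iteration $l\ge1$:** Let $\Gamma_l$ consist of $s$ indices $i\notin\Lambda^{l-1}$ with the largest correlations $|\langle r^{l-1},\phi_i\rangle|$. Put $\Lambda^l=\Lambda^{l-1}\cup\Gamma_l$. Let $x^l$ minimize $\|y-\Phi z\|$ over $z$ supported in $\Lambda^l$, and put $r^l=y-\Phi x^l$.
>
> **Output:** $x^l$, as soon as $r^l=0$.

Indices in $T$ are called correct. A recovery guarantee must hold however ties are broken.

We first review the known guarantees for $K$ iterations. For $2\le s\le K$, the conditions of [3] and [8] were improved to $\delta_{sK}<\sqrt s/(2\sqrt s+\sqrt K)$ by Wei and Ye [9] and by Satpathi, Das and Chakraborty [6]. These proofs show that every iteration selects a correct index. The best result of this kind is due to Wen, Zhou, Li and Tang [10] and to Chen and Ge [2].

**Theorem 1** ([2, 10]). *OSGA(s) recovers every $K$-sparse signal in at most $K$ iterations if*

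$$\delta_{sK+1}<\delta_0(s,K):=(1+K/s)^{-1/2}. \tag{2}$$

For $s=1$ this is Mo's sharp condition [4]. For general $s$, Chen and Ge give a matrix with constant $\delta_0$ on which the first iteration can select no correct index. When $s\ge2$, however, a later iteration may select two correct indices and repair the loss.

Such repairs must occur when $K$ is much larger than $s$ and $s\ge8$. This follows from work of Xu [11], based on the method of Zhang [12], and from the next result of Wang, Kwon, Li and Shim.

**Theorem 2** ([7]). *If $\delta_{\max\{9,s+1\}K}\le1/8$, then OSGA(s) recovers every $K$-sparse signal in at most $\max\{K,\lfloor8K/s\rfloor\}$ iterations.*

This leads to our question: **for which $s$ and $K$ is (2) the true limit of recovery, and what replaces it otherwise?**

Let $\delta^*(s,K)$ be the supremum of those $\delta<1$ for which $\delta_{sK}\le\delta$ guarantees recovery of every $K$-sparse signal in at most $K$ iterations. Our first result is that (2) is essentially never exact.

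**Theorem 3.** *If $s,K\ge2$ and $(s,K)\ne(2,2)$, then $\delta^*(s,K)>\delta_0(s,K)$.*

To state the main result, put

$$Q(\tau)=\begin{cases}\tau,&0\le\tau\le1,\\ \big(2-e^{(1-\tau)/2}\big)^2,&\tau\ge1.\end{cases} \tag{3}$$

Let $m(s,K)$ be the unique positive solution of

$$F_K(m):=m^3\,Q(K/m)=s. \tag{4}$$

**Theorem 4.** *As $\min\{s,K\}\to\infty$,*

$$1-\delta^*(s,K)=\frac{1+o(1)}{2\,m(s,K)^2}. \tag{5}$$

*In particular, in this limit $1-\delta^*\sim1-\delta_0$ if and only if $\limsup K^3/s\le1$.*

Formula (5) has three regimes.

| Sparsity | Asymptotic value of $1-\delta^*(s,K)$ |
|---|---|
| $K^3\le s$ | $K/(2s)$ |
| $K^3/s\to\tau^3/Q(\tau)$ with $\tau>1$ | $\frac12\,(Q(\tau)/s)^{2/3}$ |
| $K^3/s\to\infty$ | $(2/s^2)^{1/3}$ |

The last row covers the range $s\le K$ of [9]. In terms of the condition number $\kappa=(1+\delta)/(1-\delta)$, it places the threshold at $\kappa^{3/2}\sim2s$.

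Our third result measures the failure just beyond this point. Let $n^*(s,K,\delta)$ be the least $n\ge K$ for which $\delta_{sn}\le\delta$ guarantees recovery of every $K$-sparse signal in at most $n$ iterations.

**Theorem 5.** *Fix $0<\eta<e^{-4}$, and define $\delta$ by $(1-\eta)\kappa^{3/2}=2s$, where $\kappa=(1+\delta)/(1-\delta)$. For all $s\ge s_0(\eta)$ and all $K\ge1$,*

$$\left\lfloor\frac{K}{\sqrt\kappa\,(\ln(1/\eta)+1)}\right\rfloor\le n^*(s,K,\delta)-K\le\frac{K}{\sqrt\kappa\,(\ln(1/\eta)-4)}. \tag{6}$$

The recovery guarantees in Theorems 3–5 do not use the normalization of the columns. The counterexamples have unit columns and do not depend on tie-breaking.

Section 2 studies the iterations that follow an unrepaired miss. Sections 3, 4 and 5 prove the three theorems.

## 2. Preliminary Lemmas

We write $z_A$ for the restriction of a vector to $A$, extended by zero when needed, and $\Phi_A$ for the corresponding submatrix.

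Throughout this section, $s\ge2$, $n\ge K$, $\delta_{sn}<1$ and $\kappa\ge(1+\delta_{sn})/(1-\delta_{sn})$. Multiplying $\Phi$ by a scalar does not change the selections, so in this section we assume

$$\|z\|^2\le\|\Phi z\|^2\le\kappa\|z\|^2\quad\text{for all }sn\text{-sparse }z. \tag{7}$$

Put $w=\sqrt\kappa$, $\sigma=s/\kappa$ and $b=s/(s-1)$.

If the residual vanishes before iteration $n$, we continue with arbitrary new indices, which is consistent with the selection rule. If $T\subset\Lambda^n$, the output equals $x$, because $\Phi_{\Lambda^n}$ is injective. We therefore assume in this section that $T\not\subset\Lambda^n$.

Call an iteration $p\in\{1,\dots,n\}$ *critical* if

$$\Gamma_p\cap T=\emptyset,\qquad|T\setminus\Lambda^p|\le n-p+1,\qquad|T\cap(\Lambda^l\setminus\Lambda^p)|\le l-p\quad(p\le l\le n). \tag{8}$$

Thus a critical iteration is a miss that is never made up.

**Lemma 1.** *Let $n=K+j$. There are critical iterations $p_1<\dots<p_{j+1}$ such that, for $1\le i\le j$, the set $\Lambda^{p_{i+1}}\setminus\Lambda^{p_i}$ contains exactly $p_{i+1}-p_i-1$ correct indices.*

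*Proof.* The integers $D_l=l-|T\cap\Lambda^l|$ satisfy $D_0=0$, $D_n\ge j+1$ and $D_l-D_{l-1}\le1$. Let $p_i-1$ be the last $l\le n$ with $D_l<i$. Then $D_{p_i-1}=i-1$, $D_{p_i}=i$, and $D_l\ge i$ for $p_i\le l\le n$. Also $|T\setminus\Lambda^{p_i}|=|T|-p_i+i\le n-p_i+1$. These facts give all the assertions. ∎

The next lemma uses the standard estimate for the decrease of the residual, as in [7, 11].

**Lemma 2.** *Suppose $\kappa<4(s-1)$ and $p$ is critical. Then $p<n$, $|\Lambda^p\cup T|\le sn$, and*

$$\|x_{T\setminus\Lambda^p}\|_1^2\ge4\sigma\|r^p\|^2.$$

*Proof.* Put $S=\|x_{T\setminus\Lambda^p}\|_1>0$, and let $h$ be the smallest correlation selected in iteration $p$. Then

$$\|r^{p-1}\|^2=\langle r^{p-1},\Phi x_{T\setminus\Lambda^p}\rangle\le hS.$$

For nonempty $\Gamma\subset\Gamma_p$, let $r'$ be the least squares residual for $\Lambda^{p-1}\cup\Gamma$. By (7) and orthogonality,

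$$|\Gamma|h^2\le\|\Phi_\Gamma^*(r^{p-1}-r')\|^2\le\kappa\big(\|r^{p-1}\|^2-\|r'\|^2\big).$$

Hence $\|r'\|^2\le hS-|\Gamma|h^2/\kappa\le\kappa S^2/(4|\Gamma|)$. The choice $\Gamma=\Gamma_p$ proves the stated inequality.

If $p=n$, exactly one correct index remains. Take $|\Gamma|=s-1$. Then $|\Lambda^{n-1}\cup\Gamma\cup T|=sn$, so (7) gives $\|r'\|\ge S$. This contradicts $\kappa<4(s-1)$. Thus $p<n$, and $|\Lambda^p\cup T|\le sp+n-p+1\le sn$. ∎

For the rest of the section, assume $\kappa<4(s-1)$, fix a critical $p$, and put $K'=|T\setminus\Lambda^p|$. Let $q\le n-p$ be maximal with $|\Lambda^{p+q}\cup T|\le sn$. Since $T\not\subset\Lambda^n$, we have $p+q<n$.

For $0\le l\le q$ define

$$\rho_l=\|r^{p+l}\|,\qquad u_l=\|x_{T\setminus\Lambda^{p+l}}\|,\qquad S_l=\|x_{T\setminus\Lambda^{p+l}}\|_1,$$

and set all three to zero for $l=q+1$. By (7), $0<u_l\le\rho_l$ for $l\le q$. We scale $x$ so that $\rho_0=1$.

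Partition $T\setminus\Lambda^p$ into the sets $T_l=T\cap\Gamma_{p+l+1}$ for $l<q$ and $T_q=T\setminus\Lambda^{p+q}$. Write

$$k_l=|T_l|,\qquad\xi_l=\|x_{T_l}\|,\qquad\Delta_l=\rho_l^2-\rho_{l+1}^2.$$

Maximality of $q$ and (8) give

$$K'\ge|T\setminus\Lambda^{p+q+1}|>s(n-p-q-1)\ge s(K'-q-2).$$

Together with (8), this yields

$$k_0+\dots+k_{l-1}\le l\quad(l\le q),\qquad K'<b(q+2). \tag{9}$$

For $l<q$, let $h_l$ be the smallest correlation selected in iteration $p+l+1$. As in Lemma 2, $\|\Phi_{\Gamma_{p+l+1}}^*r^{p+l}\|^2\le\kappa\Delta_l$, and so $h_l^2\le\Delta_l/\sigma$. Since $\rho_l^2=\sum_{j\ge l}\langle r^{p+l},\Phi x_{T_j}\rangle$, we obtain

$$\rho_l^2\le\sqrt{\Delta_l}\,\big(w\xi_l+\sigma^{-1/2}S_{l+1}\big). \tag{10}$$

This also holds for $l=q$, because $\rho_q\le\|\Phi x_{T_q}\|\le w\xi_q$.

Finally, $\xi_j^2=u_j^2-u_{j+1}^2$ and $u_j\le\rho_j$. Comparison with $\int R^{\gamma/2-1}\,dR$ therefore gives, for $0<\gamma\le2$,

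$$\sum_{j=l}^q\Delta_j\rho_j^{\gamma-2}\le\frac2\gamma\rho_l^\gamma,\qquad\sum_{j=l}^q\xi_j^2\rho_j^{\gamma-2}\le\frac2\gamma\rho_l^\gamma. \tag{11}$$

We first obtain a rough decay estimate, by weighted summation in the style of Hardy's inequality.

**Lemma 3.** *For $0<\alpha\le1$, put $N_\alpha=1+\sum_{l=0}^q\rho_l^\alpha$. Then*

$$\sum_{l=0}^qk_l\rho_l^\alpha\le bN_\alpha,\qquad\Big(1-4\sqrt{b/(\alpha\sigma)}\Big)N_\alpha\le1+\frac{2w}\alpha.$$

*Proof.* By (9), $k_0+\dots+k_l\le b(l+2)$ for every $l\le q$. Since $\rho_l$ is nonincreasing, summation by parts gives the first inequality.

By Cauchy–Schwarz and (11),

$$S_{l+1}^2\le\frac4\alpha\rho_l^{\alpha/2}\sum_{j>l}k_j\rho_j^{2-\alpha/2}.$$

Moreover,

$$\sum_{l<j}\Delta_l\rho_l^{3\alpha/2-4}\le\int_{\rho_j^2}^\infty R^{3\alpha/4-2}\,dR\le4\rho_j^{3\alpha/2-2}.$$

Consequently $\sum_l\Delta_lS_{l+1}^2\rho_l^{\alpha-4}\le16bN_\alpha/\alpha$. Multiply (10) by $\rho_l^{\alpha-2}$, sum, and apply Cauchy–Schwarz to each of the two terms. This gives

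$$N_\alpha-1\le\frac{2w}\alpha+\sigma^{-1/2}N_\alpha^{1/2}\Big(\frac{16bN_\alpha}\alpha\Big)^{1/2}.\qquad∎$$

In the next two lemmas, assume $\sigma\ge256$ and put $\omega=\sigma^{-1/2}+w^{-1}$. Lemma 3 gives $N_1,N_{1/2}=O(w)$. All implied constants are absolute.

The sharp constant comes from testing (7) on a vector whose signs alternate from one iteration to the next.

**Lemma 4.** *For $0\le t\le q$,*

$$2\sum_{l<t}\rho_l\le w\,(1-\rho_t+u_0-u_t)+O(\omega w).$$

*Proof.* Put $a_l=(-1)^l\rho_l^{-1/2}$ for $0\le l<t$, and $a_l=0$ otherwise. Define

$$f=\sum_{l<t}a_l(r^{p+l}-r^{p+l+1})=\sum_{l\le t}(a_l-a_{l-1})r^{p+l},\qquad z=\sum_{l<t}a_lx_{T_l}.$$

The differences of successive residuals are orthogonal, so $\|f\|^2=\sum_{l<t}\Delta_l/\rho_l\le2(1-\rho_t)$. Also $\|z\|^2\le\sum_{l<t}\xi_l^2/u_l\le2(u_0-u_t)$. Hence

$$\langle f,\Phi z\rangle\le w\|f\|\|z\|\le w\,(1-\rho_t+u_0-u_t). \tag{12}$$

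We now bound the left side from below. We have $\langle r^{p+t},\Phi z\rangle=0$, and for $l<t$,

$$\langle r^{p+l},\Phi z\rangle=a_l\rho_l^2+\sum_{j=l+1}^q(a_j-a_l)\langle r^{p+l},\Phi x_{T_j}\rangle.$$

Here $|a_j-a_l|\le2\rho_j^{-1/2}$ and $|\langle r^{p+l},\Phi x_{T_j}\rangle|\le h_l\sqrt{k_j}\,\xi_j$. By Cauchy–Schwarz, (11) and Lemma 3, the sums over $j$ contribute to $\langle f,\Phi z\rangle$ at most

$$4\Big(\sum_{l<q}h_l\rho_l^{-1/2}\Big)\Big(\sum_{j\le q}\sqrt{k_j}\,\xi_j\rho_j^{-1/2}\Big)\le16\sqrt{b/\sigma}\,N_{1/2}=O(\omega w)$$

in absolute value.

For $1\le l<t$, the inequality $\lambda^{3/2}\ge(3\lambda-1)/2$ gives

$$(a_l-a_{l-1})a_l\rho_l^2=\rho_l+\rho_l^{3/2}\rho_{l-1}^{-1/2}\ge2\rho_l-\tfrac12(\rho_{l-1}-\rho_l).$$

The term $l=0$ equals $1$. These terms therefore sum to at least $2\sum_{l<t}\rho_l-3/2$. Comparison with (12) finishes the proof. ∎

Number the indices of $T\setminus\Lambda^p$ as $1,\dots,K'$, listing $T_0$ first, then $T_1$, and so on. For integers $t\ge0$ put

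$$v_t=\Big(\sum_{t<i\le K'}x_i^2\Big)^{1/2},\qquad I_t=\sum_{l<t}v_l.$$

**Lemma 5.** *For $0\le t\le K'$,*

$$\sqrt{2/w}\,\sum_{i\le t}|x_i|\le I_t/w+u_0-v_t,\qquad I_t/w\le1-e^{-t/w}+O(\omega). \tag{13}$$

*Moreover,*

$$\sqrt{2/w}\;S_0\le\tfrac12(1+3u_0)+O(\omega), \tag{14}$$

$$S_0^2\le(1+O(\omega))\,\tfrac w2\,Q(2K'/w). \tag{15}$$

*Proof.* Since $x_{l+1}^2\le2v_l(v_l-v_{l+1})$, we have

$$\sqrt{2w}\,|x_{l+1}|\le v_l+w(v_l-v_{l+1}).$$

Summation gives the first inequality in (13).

By (9), $v_l\le u_l\le\rho_l$ for $l\le q$. For $t\le q$, Lemma 4 therefore gives

$$I_t+wv_t\le\tfrac w2(1+u_0)+O(\omega w). \tag{16}$$

This remains true for $q<t\le K'$. Indeed $v_t\le v_q$, and by (9),

$$I_t-I_q\le(K'-q)\rho_q\le4+\frac{N_1}{s-1}=O(\omega w).$$

Taking $t=K'$ in (16) and in the first inequality of (13) proves (14).

Let $B=w(1+O(\omega))$ bound the right side of (16). Since $I_{t+1}=I_t+v_t$, we get

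$$B-I_{t+1}\ge(1-1/w)(B-I_t).$$

Also $(1-1/w)^t=e^{-t/w}+O(1/w)$ uniformly in $t\ge0$. This proves the second inequality in (13).

If $K'\le w/2$, then (15) follows from $S_0^2\le K'$. Otherwise take $t=\lceil K'-w/2\rceil$. At most $w/2$ coordinates follow $t$, so $\sqrt{2/w}\sum_{t<i\le K'}|x_i|\le v_t$. Adding this to (13) yields

$$\sqrt{2/w}\;S_0\le2-e^{1/2-K'/w}+O(\omega),$$

which gives (15). ∎

## 3. Proof of Theorem 3

We return to the scaling (1). The hypothesis on $s$ and $K$ gives $sK\ge s+K+1$.

Suppose that recovery fails with $\delta_{sK}\le\delta<1$. Lemma 1, with $n=K$, provides a critical $p$. Put $e=x-x^{p-1}$, $g=\Phi^*r^{p-1}$ and $k=|T\setminus\Lambda^p|$.

Let $\Gamma\subset\Gamma_p$, and let $A\supset\Lambda^{p-1}\cup T\cup\Gamma$ have at most $sK$ elements. Then $\|g_A-e\|\le\delta\|e\|$, so $e$ lies within $\delta\|e\|$ of the line spanned by $g_A$. By Cauchy–Schwarz and the selection rule,

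$$1-\delta^2\le\frac{\langle e,g_A\rangle^2}{\|e\|^2\|g_A\|^2}\le\frac{\|g_{T\setminus\Lambda^p}\|^2}{\|g_A\|^2}\le\frac k{k+|\Gamma|}. \tag{17}$$

If $p=K$, then $k=1$, and we may take $|\Gamma|=s-1$. This gives $\delta^2\ge(s-1)/s>\delta_0^2$. If $p<K$, we may take $\Gamma=\Gamma_p$, which gives $\delta^2\ge s/(s+k)$. Thus, for $\delta$ sufficiently close to $\delta_0$, failure forces $k=K$ and hence $p=1$.

By (8), $\Gamma_2$ then contains at most one correct index. So there are $i\notin T\cup\Gamma_1$ and $j\in T$ with

$$|\langle r^1,\phi_i\rangle|\ge|\langle r^1,\phi_j\rangle|. \tag{18}$$

Assume now that $\delta^*\le\delta_0$. Then such examples exist for a sequence $\delta\downarrow\delta_0$. Take $A=T\cup\Gamma_1\cup\{i\}$ and $\|x\|=1$. Relabel the indices and pass to a subsequence along which $x$ and $G=\Phi_A^*\Phi_A$ converge. The selection inequalities between $\Gamma_1$ and $T$ pass to the limit, as does (18), and $\|G-I\|\le\delta_0$.

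In the limit, all inequalities in (17) are equalities. Hence $g_i=0$, the entries of $g_T$ have equal nonzero modulus, $x$ is proportional to $g_T$, and $\|(G-I)x\|=\delta_0$. The last equality implies $(G-I)^2x=\delta_0^2x$. Therefore the plane spanned by $x$ and $g_{\Gamma_1}$ is invariant under $G$.

Write $Gg_{\Gamma_1}=\alpha x+\beta g_{\Gamma_1}$. Here $\beta>0$, since $G$ is positive definite. The vector $e'=x-g_{\Gamma_1}/\beta$ satisfies $(Ge')_{\Gamma_1}=0$, so it is the error after the first iteration. Moreover, $Ge'$ is a nonzero multiple of $x$. It vanishes at $i$ but not at $j$, which contradicts (18). ∎

## 4. Proof of Theorem 4

The function $Q$ is increasing and concave, with $Q(0)=0$ and limit $4$. Hence

$$\lambda^2F_K(m)\le F_K(\lambda m)\le\lambda^3F_K(m)\qquad(\lambda\ge1). \tag{19}$$

In particular, (4) has a unique solution. For $s\ge4$ it satisfies $(s/4)^{1/3}\le m(s,K)\le\sqrt s$.

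We begin with the counterexample. Its bidiagonal core exposes one coordinate at a time, an idea familiar from the worst-case quadratic functions for first-order optimization [5]. The incorrect columns are arranged to keep the smallest singular value as large as possible.

**Lemma 6.** *Fix $0<t<1/2$. If $s$ and $K$ are sufficiently large, there are $L\le K$ and a square matrix $\Phi$ of order $s(L+1)$, with unit columns, such that*

$$\|\Phi^*\Phi-I\|\le1-\frac{1-2t}{2\,m(s,K)^2}.$$

*On a certain $L$-sparse signal, OSGA(s) takes exactly $L+1$ iterations. Every selected set is unique, and every selected correlation is nonzero.*

*Proof.* All limits are taken as $\min\{s,K\}\to\infty$. For matrices, $o(1)$ refers to the operator norm.

**Step 1: the signal.** Put

$$m=\lceil m(s,K)\rceil,\quad\varepsilon=\frac1m\sqrt{\frac{1-t}2},\quad d=\lfloor\min\{K,m\}^{1/3}\rfloor,\quad L=d\Big\lfloor\frac{\min\{K,\sqrt s\}}d\Big\rfloor.$$

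Then $d\to\infty$, $d=o(\min\{L,m\})$ and $\varepsilon d^2\to0$. Also $m^3Q(L/m)\sim s$. For $K\le\sqrt s$ this follows from $L\sim K$. For $K>\sqrt s$ we have $m(s,K)\le s^{1/3}$, so both $Q(L/m)$ and $Q(K/m)$ tend to $4$.

For $1\le l\le L$ define

$$m_l=\min\{L+1-l,m\},\qquad R_1=1,\qquad c_l=\sqrt{R_l/m_l},\qquad R_{l+1}=R_l-c_l^2.$$

Then $R_{L+1}=0$ and $\|c\|=1$. The ratio $c_{l+1}/c_l$ equals $\sqrt{1-1/m}$ for $l\le L-m$, and equals $1$ otherwise. Summing the geometric and constant parts gives $\|c\|_1^2\sim mQ(L/m)$.

Let $x_l=c_l/\varepsilon$ for $l\le L-d$, and $x_l=c_l/(\varepsilon d)$ for $l>L-d$. Put $h=2/(\|x\|_1-x_1)$. Any $d+1$ coordinates of $c$ contribute $o(\|c\|_1)$, so

$$h^2=\frac{2-2t+o(1)}s. \tag{20}$$

**Step 2: triangular matrices.** Put $\mu_l=R_l/(c_lx_l)$. Thus $\mu_l=\varepsilon m_l$ for $l\le L-d$, and $\varepsilon\le\mu_l\le\varepsilon d^2$ otherwise. Define $J$ on the standard basis of $\mathbb R^L$ by

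$$Je_1=\mu_1e_1,\qquad Je_l=\mu_l\Big(e_l-\frac{c_l}{c_{l-1}}e_{l-1}\Big)\quad(l\ge2).$$

With $c^{(l)}=(0,\dots,0,c_l,\dots,c_L)$, direct calculation gives

$$Jx=c,\qquad J^*c^{(l)}=\mu_lc_le_l. \tag{21}$$

Split $\{1,\dots,L\}$ into consecutive intervals $E_1,\dots,E_\nu$ of length $d$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $c_{E_k}$, and put

$$P=\sum_{k<\nu}\frac{c_{E_k}c_{E_{k+1}}^*}{\|c_{E_{k+1}}\|^2}+\frac{c_{E_\nu}e_L^*}{d\,c_L}.$$

Both $J$ and $P$ are upper triangular. The last term of $P$ has norm $d^{-1/2}$, and $c$ varies by a factor $1+o(1)$ on adjacent intervals. Hence

$$Pc=\varepsilon x,\quad\Pi x=x,\quad\Pi P=P,\quad P\Pi=P+o(1),\quad\|P\|\le1+o(1). \tag{22}$$

Let $V$ be the shift with $Ve_1=0$ and $Ve_l=e_{l-1}$. Let $B$ be diagonal, with the constant value $\varepsilon m_{\min E_k}$ on $E_k$. Then $J=(I-V)B+o(1)$.

Let $\Pi_0$ average over each interval. It commutes with $B$, and $\Pi=\Pi_0+o(1)$. Both $(I-V)\Pi_0$ and $\Pi_0(I-V)$ have norm at most $2/\sqrt d$. With (22), this gives $PJ=o(1)$ and $JP=o(1)$. Set

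$$\theta=(\|PJ\|+\|JP\|+\varepsilon)^{1/2},\qquad g=\sqrt{2-t},\qquad D=(I-2B^2)^{1/2}.$$

Then $\theta\to0$, while $\|PJ\|$, $\|JP\|$ and $\varepsilon$ are all $o(\theta)$. Also $\|J\|\le2\varepsilon m\le g$. The diagonal matrix $D$ commutes with $\Pi$ and satisfies $D^2\ge tI$.

Finally, let $\zeta=(-\mu_1c_1,h,\dots,h)\in\mathbb R^L$. Then $\langle\zeta,x\rangle=1$, and $\|\zeta\|^2\le1/m_1+Lh^2=o(1)$.

**Step 3: the measurement matrix.** Use index blocks $T=\{1,\dots,L\}$, $W_0$ of size $s$, and $W_1,\dots,W_L$ of size $s-1$. We describe a vector $z$ by the following orthonormal coordinates.

- $\alpha=z_T$.
- $\beta_l$ is the component of $z_{W_l}$ along the normalized all-ones vector, and $\beta=(\beta_1,\dots,\beta_L)$.
- $\gamma\in\mathbb R^L$ lists the components of $z_{W_0}$ along the vectors $\big(\sqrt{2/s}\cos(2\pi ki/s)\big)_{i=1}^s$, $1\le k\le L$.
- $z'$ collects the remaining components within the blocks $W_0,\dots,W_L$.

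Let $A=\operatorname{diag}(a_l)$ with $a_l=1-ls^{-2/3}$, so that $A=I+o(1)$. Define a square matrix $\Psi$ by $\Psi z=(Z_0,Z,Y,H,z')$, where

$$\begin{aligned}Z_0&=g\beta_0+\langle\zeta,\alpha\rangle,&Z&=J\alpha+\theta A\beta,\\Y&=\frac g\theta(PZ-\varepsilon\alpha),&H&=D(I-\Pi)\alpha+\gamma/\sqrt2.\end{aligned} \tag{23}$$

Let $\Phi$ be obtained by normalizing the columns $\psi_i$ of $\Psi$.

**Step 4: the upper isometry bound.** Up to an operator of norm $o(1)$, the first three outputs in (23) are $g\beta_0$, $(I-V)B\alpha$ and $gPA\beta$. Since $\Pi_{ll}=O(1/d)$, for $l\in T$ we have

$$\|\psi_l\|^2=\|(I-V)Be_l\|^2+D_{ll}^2+o(1).$$

This is $1+o(1)$ for $l\ge2$, and lies between $1/2$ and $1+o(1)$ for $l=1$. The squared column norms are $1+O(L/s)$ on $W_0$, and $1+O(1/s)$ on $W_1,\dots,W_L$.

We have

$$\|(I-V)B\alpha\|^2\le2\sum_l\|(I-V)Be_l\|^2\alpha_l^2,\qquad\|H\|^2\le\tfrac32\|D\alpha\|^2+\tfrac32\|\gamma\|^2.$$

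The resulting coefficient of $\alpha_l^2$ is $2\|\psi_l\|^2-D_{ll}^2/2+o(1)$. All other coordinates have coefficient at most $2-t+o(1)$. Therefore

$$\|\Phi\|^2\le2-t/2+o(1). \tag{24}$$

**Step 5: the lower isometry bound.** Suppose $\|\Psi z\|\le1$. Solving (23) gives

$$\varepsilon\alpha=PZ-\frac\theta gY,\qquad\varepsilon A\beta=\frac{\varepsilon I-JP}\theta Z+\frac1gJY.$$

Thus $\varepsilon\|\alpha\|\le\|Z\|+o(1)$ and $\varepsilon\|\beta\|\le\|Y\|+o(1)$.

Since $(I-\Pi)P=0$, we also have $\varepsilon\|(I-\Pi)\alpha\|=o(1)$, and hence $\varepsilon\|\gamma\|=o(1)$. Finally, $\|\zeta\|=o(1)$ gives $\varepsilon|\beta_0|=o(1)$, and $\varepsilon\|z'\|\le\varepsilon$. Altogether,

$$\varepsilon^2\|z\|^2\le\|Z\|^2+\|Y\|^2+o(1)\le1+o(1).$$

All columns of $\Psi$ have norm at most $1+o(1)$, so $\Phi^*\Phi\ge(1-o(1))\varepsilon^2I$. With (24), this proves the stated bound on $\|\Phi^*\Phi-I\|$.

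**Step 6: the iterations.** Take the signal with entries $\|\psi_l\|x_l$ on $T$. By (21)–(23), its measurement vector is $y=(1,c,0,0,0)$. The inner products of $y$ with the columns of $\Psi$ are:

- $g/\sqrt s$ on $W_0$;
- $0$ at the index $1$, and $h$ on the rest of $T$;
- $o(s^{-1/2})$ on $W_1,\dots,W_L$.

By (20) and the column norms in Step 4, the first iteration selects exactly $W_0$.

Let $1\le l\le L+1$. Suppose that the first $l$ iterations have selected $W_0,\dots,W_{l-1}$ and the correct indices $1,\dots,l-1$. By triangularity, these columns lie in the subspace where, for every $k\ge l$, the coordinates $Z_k$, $Y_k$ and the $W_k$-part of $z'$ vanish. This subspace has dimension $sl$, and the $sl$ selected columns are independent. They therefore span it, and

$$r^l=(0,c^{(l)},0,0,0).$$

If $l\le L$, then by (21) the only nonzero inner products of $r^l$ with the columns of $\Psi$ are $\mu_lc_l$ at the index $l$, and $\theta a_kc_k/\sqrt{s-1}$ on $W_k$ for $k\ge l$. The index $l$ ranks first, because $\mu_l\ge\varepsilon\ge1/(2\sqrt s+2)$ and $\theta\to0$. The block $W_l$ ranks next, because $a_kc_k\le(1-s^{-2/3})a_lc_l$ for $k>l$, while normalization changes these values only by factors $1+O(1/s)$.

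So iteration $l+1$ selects $\{l\}\cup W_l$. By induction, the residual first vanishes after $L+1$ iterations. ∎

**Lemma 7.** *Suppose an example from Lemma 6, of sparsity $L$, satisfies $\|\Phi^*\Phi-I\|\le\delta$ with $\delta\ge1/2$. Then for every $K\ge1$ there is a matrix with unit columns and the same bound, on which some $K$-sparse signal requires $K+\lfloor K/L\rfloor$ iterations.*

*Proof.* Take the direct sum of $\lfloor K/L\rfloor$ copies of the example and $K-L\lfloor K/L\rfloor$ elementary blocks. An elementary block has $s$ unit columns with mutual inner products $1/(2s)$, and carries a 1-sparse signal. It takes one iteration, and all its correlations are nonzero.

Scale the signals successively so that all initial correlations in a block are smaller than every correlation selected in earlier blocks. The algorithm then processes the blocks one after another, and the iteration counts add. ∎

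*Proof of Theorem 4.* Write $m=m(s,K)$. Since $t$ is arbitrary, Lemmas 6 and 7 give

$$1-\delta^*\ge\frac{1-o(1)}{2m^2}.$$

For the converse, fix $\eta>0$ and suppose $\delta_{sK}\le1-(1+\eta)/(2m^2)$. Apply Section 2 with $n=K$ and $\kappa=4\bar m^2$, where $\bar m=m/\sqrt{1+\eta}$. Since $m\le\sqrt s$, we have $\kappa<4(s-1)$ for large $s$. By (19),

$$F_K(\bar m)\le\frac s{1+\eta}. \tag{25}$$

If recovery fails, Lemmas 1 and 2 give a critical iteration with $S_0^2\ge4\sigma=s/\bar m^2$.

If $K\le\bar m$, then $S_0^2\le K$ gives $s\le K\bar m^2=F_K(\bar m)$. This contradicts (25).

If $K>\bar m$, then (25) gives $\bar m^3\le s$. Hence $\sigma\ge s^{1/3}/4$ and $\omega\to0$. Now (15) gives $s\le(1+o(1))F_K(\bar m)$, which again contradicts (25). This proves (5).

For the last assertion, put $\tau=K/m$. Then

$$\frac{K^3}s=\frac{\tau^3}{Q(\tau)},\qquad\frac1{2m^2}=\frac K{2s}\cdot\frac{Q(\tau)}\tau.$$

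The ratio $Q(\tau)/\tau$ equals $1$ for $\tau\le1$ and is strictly decreasing afterwards. If $K=o(s)$, then $1-\delta_0\sim K/(2s)$, and the assertion follows. Along any subsequence with $K/s$ bounded away from zero, $1-\delta_0$ stays bounded away from zero while $1-\delta^*\to0$. ∎

**Remark 1.** The same lemmas give a condition without asymptotics. Let $\delta_{sK}<1$ and $\kappa=(1+\delta_{sK})/(1-\delta_{sK})$. Then $K$ iterations suffice whenever

$$s>2\kappa^{3/2}+17\kappa+1.$$

Indeed, put $\sigma'=(s-1)/\kappa>16$. By Lemma 2, Cauchy–Schwarz, (11) and Lemma 3, failure would give $4\sigma\le S_0^2\le2bN_1$. Lemma 3 then gives $2\sigma'-8\sqrt{\sigma'}\le1+2w$. Since $8\sqrt{\sigma'}\le\sigma'+16$, we get $\sigma'\le2w+17$, a contradiction.

**Remark 2.** The counterexamples can be made to satisfy $M<N$. Add a direct summand formed by the $k+1$ unit vertices of a regular simplex in $\mathbb R^k$, carrying the zero signal. For any fixed order, its isometry constant tends to zero as $k\to\infty$. Its columns are never selected.

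## 5. Proof of Theorem 5

Here $w=\sqrt\kappa$ and $\sigma=(1-\eta)w/2$. All limits are taken as $s\to\infty$ with $\eta$ fixed, uniformly in $K$.

**The lower bound.** Put $L_0=\lfloor w(\ln(1/\eta)+1)\rfloor$. Then

$$\frac{F_{L_0}(w/2)}s\longrightarrow\frac{(2-\eta e^{-1/2})^2}{4(1-\eta)}>1.$$

By (19), $m(s,L_0)\le(1-c)w/2$ for some $c=c(\eta)>0$ and all large $s$. Apply Lemma 6 with sparsity $L_0$ and sufficiently small $t$. It gives an example with $L\le L_0$ and

$$\|\Phi^*\Phi-I\|\le1-2/\kappa<\delta.$$

Lemma 7 now proves the left inequality in (6).

**The upper bound.** Suppose $\delta_{sn}\le\delta$ and recovery fails in $n=K+j$ iterations. For large $s$ all lemmas of Section 2 apply, and $\omega=o(1)$. We show that the critical iterations of Lemma 1 must be far apart.

Fix $p=p_i$, with the notation and scaling of Section 2. Lemma 2 gives

$$\sqrt{2/w}\;S_0\ge2\sqrt{1-\eta}\ge2-2\eta. \tag{26}$$

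First let $i\le j$, and put $L=p_{i+1}-p_i-1$. Lemma 2, applied to $p_{i+1}$, shows that $L+1\le q$. Exactly $L$ correct indices are selected between the two critical iterations. Hence

$$u:=v_L=u_L=u_{L+1},\qquad\xi_L=0.$$

Apply (14) at $p_{i+1}$ and undo the scaling. This gives

$$\sqrt{2/w}\;S_{L+1}\le\tfrac12(\rho_{L+1}+3u)+o(\rho_{L+1})\le(2+o(1))\rho_L. \tag{27}$$

By (10) and (27),

$$\Delta_L\ge\frac{\sigma\rho_L^4}{S_{L+1}^2}\ge\frac{1-\eta-o(1)}4\,\rho_L^2\ge\frac{\rho_L^2}5.$$

Thus $\rho_{L+1}\le0.9\rho_L$. Since $u\le\rho_L$, Lemma 4 with $t=L$ gives

$$\frac{u+\rho_{L+1}}2\le0.95\,\frac{u+\rho_L}2\le0.95\Big(1-\frac{I_L}w\Big)+o(1).$$

Combining this with (13) and (27), we obtain

$$\sqrt{2/w}\;S_0\le1+\frac{I_L}w+\frac{u+\rho_{L+1}}2+o(1)\le2-0.05\,e^{-L/w}+o(1).$$

By (26), $e^{-L/w}\le40\eta+o(1)<e^4\eta$. Therefore

$$L\ge L_-:=w\,(\ln(1/\eta)-4).$$

Now let $i=j+1$. Inequalities (15) and (26) force $K'>w/2$ and $e^{1/2-K'/w}\le2\eta+o(1)$. So $K'\ge L_-$ as well.

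We have found $j+1$ disjoint subsets of $T$, each with at least $L_-$ elements. Hence $j+1\le K/L_-$. Failure is therefore impossible for $j=\lfloor K/L_-\rfloor$, which proves the right inequality in (6). ∎

## 6. Conclusion

For OSGA(s) with $s\ge2$, an iteration that misses the support need not prevent recovery. The bound $(1+K/s)^{-1/2}$ marks the first possible miss, and it lies strictly below the recovery threshold whenever $s,K\ge2$ are not both 2.

As $s,K\to\infty$, the two thresholds have asymptotically the same distance from 1 precisely up to $K^3=s$. Beyond that point, the recovery threshold follows the explicit profile (3)–(5). For large $s$, exceeding its limiting value by a small fixed proportion $\eta$, in the sense of Theorem 5, costs in the worst case one extra iteration for about every $\sqrt\kappa\,\ln(1/\eta)$ nonzero coefficients.

The exact value of $\delta^*(s,K)$ for fixed $s\ge2$ is not determined here.

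## References

[1] E. J. Candès and T. Tao, "Decoding by Linear Programming", IEEE Trans. Inform. Theory, vol. 51, (2005), pp. 4203-4215.

[2] W. Chen and H. Ge, "A Sharp Bound on RIC in Generalized Orthogonal Matching Pursuit", arXiv:1604.03306.

[3] E. Liu and V. N. Temlyakov, "The Orthogonal Super Greedy Algorithm and Applications in Compressed Sensing", IEEE Trans. Inform. Theory, vol. 58, (2012), pp. 2040-2047.

[4] Q. Mo, "A Sharp Restricted Isometry Constant Bound of Orthogonal Matching Pursuit", arXiv:1501.01708.

[5] Yu. Nesterov, "Introductory Lectures on Convex Optimization: A Basic Course", Kluwer, (2004).

[6] S. Satpathi, R. L. Das and M. Chakraborty, "Improving the Bound on the RIP Constant in Generalized Orthogonal Matching Pursuit", IEEE Signal Process. Lett., vol. 20, (2013), pp. 1074-1077.

[7] J. Wang, S. Kwon, P. Li and B. Shim, "Recovery of Sparse Signals via Generalized Orthogonal Matching Pursuit: A New Analysis", arXiv:1304.0941.

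[8] J. Wang, S. Kwon and B. Shim, "Generalized Orthogonal Matching Pursuit", IEEE Trans. Signal Process., vol. 60, (2012), pp. 6202-6216.

[9] X. Wei and P. Ye, "Estimates of the Restricted Isometry Constant in Super Greedy Algorithms".

[10] J. Wen, Z. Zhou, D. Li and X. Tang, "A Novel Sufficient Condition for Generalized Orthogonal Matching Pursuit", arXiv:1603.01507.

[11] Z. Xu, "The Performance of Orthogonal Multi-Matching Pursuit under RIP", arXiv:1210.5323.

[12] T. Zhang, "Sparse Recovery with Orthogonal Matching Pursuit under RIP", arXiv:1005.2249.
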